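# Which Functions of Time Are Asymptotic Center Solutions?

Claude

*Autonomous unpublished manuscript*

## Abstract

If the data of a linear program are rational functions of time, then its basic solutions are rational, but its analytic center solution is in general only algebraic. We determine which algebraic functions occur, for programs with data in $\mathbb Q(t)$ that are strictly primal and dual feasible for large $t$. The components of the free dual vector are exactly the totally real functions, or equivalently, the eigenvalues of symmetric matrices over $\mathbb Q(t)$. The nonzero primal components are exactly the eventually positive, totally real functions whose zeros and poles, at all complex times, have integer order. Simple functions can require large programs. For a prime $p\ge5$, the function $p+\sqrt{t^2+3}$ is a primal component, but only in programs with at least $p$ variables. The function $\pi+\sqrt{t^2+3}$ is never a primal component, even for data in $\mathbb R(t)$.

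**Key Words:** Asymptotic Linear Programming, Analytic Center, Totally Real Algebraic Functions, Pólya's Theorem

## 1 Introduction

An asymptotic linear program has data that vary with time, and one asks how its solutions behave once time is large. Jeroslow [10] showed that for rational data an optimal basis eventually stays optimal. Hence, the components of an asymptotic basic solution are the eventually nonnegative rational functions. Hasfura-Buenaga, Holder, and Stuart [9] turned to the solution selected by path-following interior point methods. They proved that the optimal partition stabilizes, defined the asymptotic center solution, and showed that it is as smooth as the data. We ask which functions of time arise in this way.

The primal and dual programs are

$$LP(t)\quad \min\{c^T(t)x: A(t)x=b(t),\ x\ge0\},$$
$$LD(t)\quad \max\{b^T(t)y: A^T(t)y+s=c(t),\ s\ge0\}.$$

We call the pair a *rational program* if it satisfies the following assumption.

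**Assumption 1** *The entries of $A$, $b$, and $c$ lie in $K=\mathbb Q(t)$. For all large $t$ there are feasible solutions with $x>0$ and $s>0$.*

The *center solution* $(x^*(t),y^*(t),s^*(t))$ is the limit of the central path at time $t$. If $(B|N)$ is the optimal partition, then $x^*$ maximizes $\sum_{i\in B}\ln x_i$ over the primal optimal set and $s^*$ maximizes $\sum_{i\in N}\ln s_i$ over the dual optimal set [15]. Following [9], we put $y^*=(A^T)^+(c-s^*)$, where $^+$ denotes the Moore–Penrose inverse.

We identify functions that agree for large $t$. The continuous real functions that are algebraic over $K$ then form a real closed field $\mathcal H$ (see [4]), and $\Omega=\mathcal H(\sqrt{-1})$ is an algebraic closure of $K$. Let $\theta\in\Omega$ have minimal polynomial $P(t,T)\in K[T]$. For $t_0\in\mathbb C\cup\{\infty\}$, the *expansions* of $\theta$ at $t_0$ are the roots of $P$ in the field of convergent Puiseux series in $u=t-t_0$, or in $u=1/t$ if $t_0=\infty$. Equivalently, they are the images of $\theta$ under the $K$-embeddings of $\Omega$ in this field.

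**Definition 1** *An element $\theta\in\Omega$ is **totally real** if $P(t_0,T)$ has only real roots for every real $t_0$ at which its coefficients are finite. A nonzero $\theta$ has **integer orders** if each of its expansions, at each $t_0\in\mathbb C\cup\{\infty\}$, begins with an integer power of $u$.*

Our main result, Theorem 4, shows that these two properties answer the question. As the program ranges over all rational programs,

- the components of $y^*$ are exactly the totally real functions, and
- the nonzero components of $x^*$, and those of $s^*$, are exactly the positive, totally real functions with integer orders.

Every function of the second kind already occurs in $x^*$ for a matrix that is affine in $t$, the setting of Lamond [13].

Earlier work mostly starts from a program and describes its center. Varchenko [17] proved that all complex solutions of the equations for an analytic center are real, so the need for total reality is not new. The degree and the discriminant of these equations are studied in [5] and [16], and symmetric determinantal formulas are found in [12] and [16]. Leading exponents are studied tropically in [2] and [3].

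The closest converse we know is due to Abrams and Kenyon [1], who obtain every totally real *number* field from a weighted center of an interval. They solve a linear system for the weights, and positive rational weights can be removed by repeating constraints. This method does not carry over to functions, because the weights would depend on $t$, while the number of copies of a constraint cannot. Some difficulty is unavoidable: Theorem 5 shows that the number of variables can be forced to grow exponentially with the bit length of a quadratic function's coefficients. Our proof establishes existence and gives no upper bound on the size of the program.

Section 2 recasts the question as an identity among Galois conjugates and proves necessity. Section 3 gives a criterion for $1$ to be an average of units in a ring, and Section 4 verifies this criterion on an algebraic curve. The characterization and its consequences are in Section 5, and open problems are in Section 6.

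We write $e$ for the vector of ones, $1/x$ for the componentwise reciprocal of $x$, $\mathrm{row}(A)$ for the row space of $A$, and $R^\times$ for the group of units of a ring $R$. Valuations are real valued and are written additively.

## 2 Balanced Vectors and Two Necessary Conditions

This section derives the restrictions on a center solution. A small example shows that the free and the nonnegative variables behave differently.

**Example 1** *Let $A=[-1,-1,1]$, $b=0$, and $c=(t+3,\,t-3,\,2t)^T$. For $t>1$ the dual optimal set is the interval $3-t\le y\le 2t$, with*
$$s=(y+t+3,\ y+t-3,\ 2t-y)^T.$$
*The derivative of $s_1s_2s_3$ with respect to $y$ is $3(t^2+3-y^2)$, so $y^*=\sqrt{t^2+3}$. This function is positive, but it vanishes to order $1/2$ at $t=\sqrt{-3}$. Theorem 1 shows that it is therefore not a component of $x^*$ or $s^*$ for any rational program.*

Our first lemma is classical and goes back to Rellich's work on eigenvalues (see [8, Section 3] for an algebraic treatment).

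**Lemma 1** *An element of $\Omega$ is totally real if, and only if, its expansions at all real $t_0$ have real coefficients. In that case its expansions at all $t_0\in\mathbb R\cup\{\infty\}$ are real Laurent series. The totally real elements form a subfield of $\mathcal H$ that is Galois over $K$.*

**Proof:** If the expansions at $t_0$ have real coefficients, then $P(t,T)$ has only real roots for $t$ slightly larger than $t_0$. The same holds at $t_0$ by continuity, provided the coefficients of $P$ are finite there.

Conversely, let $\sum a_\rho u^\rho$ be an expansion of a totally real element at $t_0\in\mathbb R\cup\{\infty\}$. It is real for small $u>0$, and also for small $u<0$ with $u^\rho=|u|^\rho\exp(\pi\rho\sqrt{-1})$. So $a_\rho$ and $a_\rho\exp(\pi\rho\sqrt{-1})$ are both real, and $a_\rho=0$ unless $\rho\in\mathbb Z$.

The first assertion shows that the totally real elements form a field. Their minimal polynomials split in $\mathcal H$, and all of the roots are totally real. ■

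The rank of a matrix over $\mathcal H$ equals its rank at all large times. Hence, for $A$ and $b$ over $K$, a positive $x\in\mathcal H^n$ is the analytic center of $\{z\ge0:Az=b\}$ for large $t$ exactly when it satisfies the Lagrange conditions
$$Ax=b\quad\text{and}\quad 1/x\in\mathrm{row}(A). \tag{1}$$
These conditions force the set to be bounded, since its points satisfy $\sum z_i/x_i=n$.

We now eliminate $A$ and $b$. Call $x\in(\Omega^\times)^n$ *balanced* if
$$\sum_{i=1}^n\frac{\sigma x_i}{x_i}=n\quad\text{for all }\sigma\in\mathrm{Gal}(\Omega/K). \tag{2}$$

**Lemma 2** *A vector $x\in(\Omega^\times)^n$ satisfies (1) for some $A$ and $b$ over $K$ if, and only if, it is balanced.*

**Proof:** If (1) holds, then $A(\sigma x-x)=0$. So $(1/x)^T(\sigma x-x)=0$, which is (2).

Conversely, (2) implies that $\sum_i\sigma x_i/\tau x_i=n$ for all automorphisms $\sigma$ and $\tau$. The $\Omega$-span of the vectors $\tau(1/x)$ is Galois stable, and so it is the row space of a matrix $A$ over $K$. Each $\tau(1/x)$ is orthogonal to each $\sigma x-x$. Hence $b=Ax$ is fixed by every $\sigma$ and has entries in $K$. ■

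The next lemma is stated for arbitrary fields because we use it again in Section 5.2.

**Lemma 3** *Let $A$ and $b$ have entries in a field $F$. Let $x$ satisfy (1) and have $n$ nonzero components in an extension field with a valuation $v$. If $v(x_1)\notin v(F^\times)$, then the residue field has positive characteristic $p$, and $n\ge p$.*

**Proof:** Delete redundant rows. Choose a basis $\beta$ of columns that minimizes $v(\det A_\beta\prod_{i\in\beta}x_i)$. Row reduce over $F$ so that $A_\beta=I$, and index the rows by $\beta$. By Cramer's rule, the elements $\hat a_{ij}=a_{ij}x_j/x_i$ have nonnegative valuation. Conditions (1) become
$$\sum_j\hat a_{ij}=b_i/x_i\quad\text{and}\quad\sum_{i\in\beta}\hat a_{ij}=1 .$$

Let $J=\{j:v(x_j)\notin v(F^\times)\}$. If exactly one of $i$ and $j$ is in $J$, then $v(\hat a_{ij})\neq0$, so $\hat a_{ij}$ has residue zero. Likewise, $b_i/x_i$ has residue zero for $i\in J\cap\beta$. Now add the residues of $\hat a_{ij}$ over $i\in J\cap\beta$ and $j\in J$. Summing by rows gives $0$, and summing by columns gives $|J|$. So the positive integer $|J|\le n$ is zero in the residue field. ■

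**Theorem 1** *For a rational program, all components of $x^*$, $y^*$, and $s^*$ are totally real. The nonzero components of $x^*$ and $s^*$ are positive and have integer orders.*

**Proof:** The components lie in $\mathcal H$ by the Tarski–Seidenberg theorem, and $(B|N)$ is constant for large $t$ [9]. The vectors $x^*_B$ and $s^*_N$ are positive and are analytic centers of polytopes with equations over $K$. So each satisfies a system of the form (1). Let $x$ be either vector, and embed $\Omega$ over $K$ in the Puiseux series at $t_0$.

The leading exponent is a valuation with integer values on $K^\times$ and residue characteristic zero. By Lemma 3, it is an integer on each $x_i$.

If $t_0$ is real, conjugating the coefficients induces an element of $\mathrm{Gal}(\Omega/K)$. Lemma 2 gives $\sum\bar x_i/x_i=n$. For small $u>0$ each term has modulus one, so each term equals one. Hence $x_i$ is totally real by Lemma 1.

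Finally, $(A^T)^+$ has entries in $K$, so the components of $y^*$ are totally real as well. ■

## 3 Positive Relations Among Units

For the converse we must place a given function in a balanced vector. Equation (2) says that $1$ is an average of certain units, and this section gives general conditions under which such an average exists. Einsiedler and Tuncel [6] characterize the ideals that contain a polynomial with positive coefficients. Our relations all vanish at $e$, so no such polynomial is available, and we seek one whose only negative coefficient is the constant term.

Let $R$ be a commutative $\mathbb Q$-algebra generated by a list of units $g=(g_0,\dots,g_r)$ that is closed under inversion and has $g_0=1$. Let $\Gamma$ be the group that they generate. Suppose that a homomorphism $\varepsilon:R\to\mathbb Q$ sends each $g_i$ to $1$. Its kernel $\mathfrak m$ is generated by the elements $g_i-1$. Let $V\subseteq\mathbb P^r(\mathbb C)$ be the common zero set of the forms with rational coefficients that vanish at $g$. We consider two conditions.

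**(A)** There are positive rational numbers $\lambda_i$ such that $\sum_{i=1}^r\lambda_i(g_i-1)^2\in\mathfrak m^3$.

**(B)** No point of $V$ other than $e$ is represented by a nonnegative vector, or by a vector whose components all have modulus one.

Write $a\preceq a'$ if $a'-a$ is a nonnegative rational combination of elements of $\Gamma$. Such inequalities may be added, and they may be multiplied by any element $\succeq0$. We obtain them from a quantitative form of Pólya's theorem.

**Lemma 4 (Powers and Reznick [14])** *Let $F=\sum a_\alpha W^\alpha$ be a real form of degree $d$ with minimum $\lambda>0$ on the standard simplex, and let $L=\max|a_\alpha|\alpha!/d!$. If the integer $k\ge0$ exceeds $d(d-1)L/(2\lambda)-d$, then $(\sum W_i)^kF$ has nonnegative coefficients.*

**Lemma 5** *Under (A) and (B) there is an element $q=\sum_{i=0}^rq_ig_i$, with positive rational $q_i$ summing to one, that has the following properties. First, $q-1\in\mathfrak m^3$. Second, for each $j\ge1$ and $z\in\mathfrak m^j$ there are positive rational numbers $\delta_k=O(k^{-j/2})$ such that*
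$$\pm zq^k\preceq\delta_kq^k\quad\text{for all large }k. \tag{3}$$

**Proof:** Scale the $\lambda_i$ so that $\sum\lambda_i<1/2$, and put $q=1+\sum\lambda_i(g_i+g_i^{-1}-2)$. This element has the required form. Since $g_i+g_i^{-1}-2=g_i^{-1}(g_i-1)^2$, condition (A) gives $q-1\in\mathfrak m^3$.

Let $\ell(U)=\sum q_iU_i$ and $\Delta=\{U\ge0:\ell(U)=1\}$. Condition (A) provides a polynomial relation among $g_1,\dots,g_r$ whose lowest order part at $e$ is a positive definite quadratic. Its homogenization $F_0$ vanishes at $g$ and is at least a positive multiple of $\|U-e\|^2$ near $e$ in $\Delta$. By (B), some sum of squares of forms vanishing at $g$ is positive on $\Delta\setminus\{e\}$. Add a large multiple of this sum to $F_0$, equalize degrees with powers of $\ell$, and rescale. We obtain a rational form $F$, of some degree $d$, such that
$$F(g)=0\quad\text{and}\quad F(U)\ge\|U-e\|^2\ \text{ on }\Delta .$$

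For rational $\eta\in(0,1/2]$ and $0\le i\le r$, consider the forms
$$F\pm\eta(U_i-\ell)\ell^{d-1}+\eta^2\ell^d .$$
They are at least $3\eta^2/4$ on $\Delta$, and their coefficients are bounded independently of $\eta$. Apply Lemma 4 in the variables $W_i=q_iU_i$. There is a constant $C$ such that their products with $\ell^{k-d+1}$ have nonnegative coefficients whenever $k\ge C/\eta^2$. Evaluating at $g$ and dividing by $\eta$ gives
$$\pm(g_i-q)q^k\preceq\eta q^{k+1}.$$
The case $i=0$ implies $q^{k+1}\preceq2q^k$. Combining the cases $i$ and $0$ now gives $\pm(g_i-1)q^k\preceq4\eta q^k$. Taking $\eta$ of order $k^{-1/2}$ proves (3) for $z=g_i-1$ and $j=1$.

If $\pm a\preceq a'$ and $\pm f\preceq f'$, then $\pm af\preceq a'f'$, because
$$2(a'f'\pm af)=(a'+a)(f'\pm f)+(a'-a)(f'\mp f).$$
Splitting $k$ into $j$ nearly equal parts therefore proves (3) for a product of $j$ factors $g_i-1$. Every element of $\mathfrak m^j$ is a rational combination of products of at least $j$ such factors. ■

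The exponent $3$ in (A) is useful because $\sum k^{-3/2}$ converges. As a result, all high powers of $q$ are comparable.

**Theorem 2** *Under (A) and (B) there are $\gamma_1,\dots,\gamma_n\in\Gamma$, among which every $g_i$ appears, such that $\gamma_1+\dots+\gamma_n=n$.*

**Proof:** With $z=q-1$, Lemma 5 gives $(1-\delta_k)q^k\preceq q^{k+1}\preceq(1+\delta_k)q^k$ for large $k$, where $\sum\delta_k<\infty$. So there is a $k_0\ge1$ such that $w=q^{k_0}$ satisfies
$$w/2\preceq q^k\preceq2w\quad\text{for all }k\ge k_0 .$$
Let $\gamma\in\Gamma$. Since $\gamma-1\in\mathfrak m$, Lemma 5 gives $\gamma q^k\preceq2q^k$ for some $k\ge k_0$. Then
$$q_0^{k_0}\gamma\preceq\gamma w\preceq2\gamma q^k\preceq4q^k\preceq8w.$$
Hence $\gamma\preceq Mw$, where $M=8q_0^{-k_0}$ does not depend on $\gamma$.

Let $J$ be the kernel of the map from the group algebra $\mathbb Q[\Gamma]$ to $R$, and let $\bar J$ be its closed complex span in the Banach algebra $\ell^1(\Gamma)$. This ideal is proper, because $\varepsilon$ shows that its elements have coefficient sum zero. A character $\chi$ of $\ell^1(\Gamma)/\bar J$ gives a point $(\chi(g_0),\dots,\chi(g_r))$ of $V$ whose components have modulus one. By (B), $\chi$ is trivial on $\Gamma$.

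So in the quotient each $\gamma\in\Gamma$ has spectrum $\{1\}$ and satisfies $\sup_{k\in\mathbb Z}\|\gamma^k\|<\infty$. Gelfand's theorem [7] states that an element of a unital Banach algebra with these two properties is the identity. Hence $\bar J$ contains every element of $\mathbb Q[\Gamma]$ with coefficient sum zero.

In particular, a lift of $w-1$ to $\mathbb Q[\Gamma]$ is a limit of complex combinations of elements of $J$. Taking real parts and then rational approximations, it is a limit of elements of $J$. Therefore $w-1=\sum a_\gamma\gamma$ in $R$, for finitely many rational $a_\gamma$ with $\sum|a_\gamma|\le1/(2M)$. It follows that
$$w-1\preceq\sum|a_\gamma|\gamma\preceq w/2,$$
and so $w/2\preceq1$.

Every $g_i$ has a positive coefficient in the expansion of $w$. Thus $1$ is a nonnegative rational combination of elements of $\Gamma$ that uses every $g_i$. Applying $\varepsilon$ shows that the coefficients sum to one, and clearing denominators completes the proof. ■

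## 4 Constructing Balanced Vectors

We now apply Theorem 2 to the ratios $\sigma x/x$. Integer orders provide the homomorphism $\varepsilon$, and total reality provides (A) and (B).

Fix a finite Galois extension $E$ of $K$ that consists of totally real elements and contains $\sqrt{t^2+3}$. The last requirement only ensures that $E$ is ramified somewhere. Let $G=\mathrm{Gal}(E/K)$, and let $X$ be the set of complex points of the smooth projective curve over $\mathbb Q$ with function field $E$. This is a compact Riemann surface, possibly disconnected. The group $G$ acts on it so that $(\sigma x)(\xi)=x(\sigma^{-1}\xi)$, and $t:X\to\mathbb C\cup\{\infty\}$ is the quotient map. By Lemma 1, every point above $\mathbb R\cup\{\infty\}$ is unramified and is fixed by complex conjugation.

The set $Y$ of ramification points is therefore the zero set in $X$ of a squarefree $h\in\mathbb Q[t]$ with no real roots. Let $\mathcal O$ be the ring of elements of $E$ with no pole on $Y$. Let $\mathcal U$ be the group of elements of $E^\times$ with integer orders. These are the elements whose order at each $\xi\in Y$ is a multiple of the ramification index. In particular, $\mathcal O^\times\subseteq\mathcal U$.

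Put
$$\mathcal E=\prod_{\sigma\in G\setminus\{1\}}E,\qquad Z=(G\setminus\{1\})\times X,\qquad Z_0=\{(\sigma,\xi)\in Z:\sigma\xi=\xi\}.$$
Elements of $\mathcal E$ are meromorphic functions on $Z$, and $Z_0$ is finite and nonempty. Define a homomorphism $\partial:E^\times\to\mathcal E^\times$ by
$$\partial x=(\sigma x/x)_{\sigma\ne1}.$$
Near $\xi\in Y$, an element $x\in\mathcal U$ is an integer power of $t-t(\xi)$ times a nonvanishing holomorphic function. Hence $\partial x=1$ on $Z_0$.

Call a finite set $S\subset\mathcal U$ *symmetric* if it contains $1$ and is closed under inversion. The list $(\partial x)_{x\in S}$ generates a $\mathbb Q$-algebra $R(S)\subseteq\mathcal E$ as in Section 3, with $\varepsilon$ given by evaluation at a point of $Z_0$. We write $\mathfrak m(S)$ for the kernel of $\varepsilon$, and we say that $S$ satisfies (A) or (B) if this list does.

Four lemmas are needed. The first treats the points outside $Z_0$. Call $x\in\mathcal U$ a *witness* at $\zeta\in Z$ if $\partial x(\zeta)$ is finite and has real part less than $-1$.

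**Lemma 6** *Every point of $Z\setminus Z_0$ has a witness.*

**Proof:** Let the point be $(\sigma,\xi)$, and put $\xi'=\sigma^{-1}\xi\ne\xi$. If $\xi'=\bar\xi$, then $t(\xi)$ is real or infinite, which gives the contradiction $\bar\xi=\xi$. So $\{\xi,\bar\xi\}$ and $\{\xi',\bar\xi'\}$ are disjoint.

Choose a rational number $a\ne t(\xi)$, and let $\mathcal A\subseteq\mathcal O$ be the ring of elements of $E$ with poles only above $a$. Then $\mathcal A\otimes\mathbb C$ is the coordinate ring of the affine curve $X\setminus t^{-1}(a)$. It contains a function equal to $1$ on the first set and to $-2$ on the second. Averaging with the conjugate function gives such a function in $\mathcal A\otimes\mathbb R$.

Approximate this function by an element $x\in\mathcal A$, and add a small rational constant so that $x$ has no zero on $Y$. Then $x\in\mathcal O^\times$, and $\partial x(\sigma,\xi)=x(\xi')/x(\xi)$ is close to $-2$. ■

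The second lemma reduces membership in $\mathfrak m^3$ to a calculation with power series.

**Lemma 7** *There are a symmetric set $S_0$ and an integer $\nu\ge2$ with the following properties.*

1. *The common zero set of the functions $\partial x-1$, $x\in S_0$, is $Z_0$.*
2. *If $S\supseteq S_0$ is symmetric and $z\in R(S)$ vanishes to order at least $\nu$ at each point of $Z_0$, then $z\in\mathfrak m(S)^3$.*

**Proof:** Multiplying a primitive element by a power of $h$ gives $\omega\in\mathcal O$ with $E=K(\omega)$. After adding a rational constant, we may assume that $\omega$, $\omega+1$, $\omega+t$, and $\omega+t+1$ lie in $\mathcal O^\times$. Put $\alpha=\partial\omega-1$ and $\alpha'=\partial(\omega+1)-1$. Their components are $(\sigma\omega-\omega)/\omega$ and $(\sigma\omega-\omega)/(\omega+1)$. So $\alpha$ and $\alpha-\alpha'$ are units of $\mathcal E$, and
$$\alpha'/(\alpha-\alpha')=(\omega,\dots,\omega). \tag{4}$$
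Let $S_0$ be a symmetric set that contains these four elements of $\mathcal O^\times$ and a witness at each of the finitely many zeros of $\alpha$ outside $Z_0$. Then the first property holds.

Let $R_0=R(S_0)$, and consider the fractions $a/a'$ with $a,a'\in R_0$ and $a'\in\mathcal E^\times$. They form a ring that is closed under inverting units of $\mathcal E$. By (4) and its analogue for $\omega+t$, this ring contains the diagonal copies of $\omega$ and $t$, and hence of $E$. It also contains $\omega\,\partial\omega=(\sigma\omega)_{\sigma\neq1}$, whose components are distinct. Lagrange interpolation shows that it is all of $\mathcal E$.

Thus $\mathcal E$ is the total ring of fractions of the reduced, finitely generated $\mathbb Q$-algebra $R_0$. The integral closure $\tilde R$ of $R_0$ in $\mathcal E$ is a finite $R_0$-module, so $d\tilde R\subseteq R_0$ for some $d\in R_0\cap\mathcal E^\times$. By the valuative criterion for integrality, $\tilde R$ contains each element of $\mathcal E$ whose poles are among those of the generators $\partial x$, $x\in S_0$. Choose $\nu\ge2$ to be at least the order of $d\alpha^3$ at every point of $Z_0$.

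Let $z$ be as in the second property. Then $z'=z/(d\alpha^3)$ has no pole on $Z_0$. Suppose that $\zeta$ is a pole of $z'$ at which all generators of $R_0$ are finite. By the first property, some generator $\gamma$ has $\gamma(\zeta)\ne1$. The point $\zeta$ is algebraic, so $\gamma(\zeta)$ has a minimal polynomial $\phi$ over $\mathbb Q$. The element $\phi(\gamma)/\phi(1)$ lies in $1+\mathfrak m(S_0)$ and vanishes at $\zeta$.

A product of powers of these elements gives $f\in1+\mathfrak m(S_0)$ with $fz'\in\tilde R$. Hence
$$fz=\alpha^3(dfz')\in\mathfrak m(S_0)^3\subseteq\mathfrak m(S)^3 .$$
Since $f$ is invertible modulo $\mathfrak m(S)^3$, we have $z\in\mathfrak m(S)^3$. ■

Condition (A) now follows from the fact that no branch point is real.

**Lemma 8** *Every finite subset of $\mathcal U$ lies in a symmetric set $S\supseteq S_0$ that satisfies (A).*

**Proof:** For each irreducible factor $\phi$ of $h$, the number field $\mathbb Q[t]/(\phi)$ has no real embedding, so $-1$ is a sum of squares in it. Hensel's lemma and the Chinese remainder theorem give $w_1=1,w_2,\dots,w_k\in\mathbb Q[t]$ with
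$$w_1^2+\dots+w_k^2\equiv0\pmod{h^\nu}. \tag{5}$$

Fix $x\in\mathcal U$. Let $\mathfrak p$ be a place of $E$ above a factor $\phi$ of $h$. Its completion is $\kappa((\varpi))$ for a number field $\kappa$. Because $x$ has integer orders, we can write $x=a\phi^mx_{\mathfrak p}$ with $a\in\kappa^\times$, $m\in\mathbb Z$, and $x_{\mathfrak p}\in1+\varpi\kappa[[\varpi]]$. Put $x_1=x$. By weak approximation there are $x_2,\dots,x_k\in\mathcal O^\times$ such that
$$x_j\equiv\exp(w_j\log x_{\mathfrak p})\pmod{\varpi^\nu}$$
at each of these finitely many places.

Let $(\sigma,\xi)\in Z_0$, and expand in formal power series at $\xi$. The elements of $\kappa$ become constants, and $\sigma$ acts by a change of local coordinate that fixes $t$. So $\sigma$ fixes $a\phi^m$ and each $w_j$, and $\log\partial x_j-w_j\log\partial x$ vanishes to order at least $\nu$. By (5), so does $\sum_j(\log\partial x_j)^2$.

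This remains true when $\log$ is replaced by its Taylor polynomial $L$ of degree $\nu-1$ about $1$. If $S$ is symmetric and contains $S_0$ and the $x_j$, then Lemma 7 gives
$$\sum_j(\partial x_j-1)^2\equiv\sum_jL(\partial x_j)^2\equiv0\pmod{\mathfrak m(S)^3}.$$
The same relation holds for the inverses of the $x_j$, since $(\gamma^{-1}-1)^2\equiv(\gamma-1)^2$ for $\gamma=\partial x_j$.

Carry this out for every $x$ in the given set and in $S_0$. Let $S$ consist of all the resulting $x_j$ and their inverses. The sum of the relations is (A). ■

For (B) we must also control the poles of the functions $\partial x$, at which only the coordinates with the highest pole order survive.

**Lemma 9** *Every finite subset of $\mathcal U$ lies in a symmetric set that satisfies both (A) and (B).*

**Proof:** Let $S_1\supseteq S_0$ be a symmetric set satisfying (A), and put $g=(\partial x)_{x\in S_1}$. Near $Z_0$, the vector $g(\zeta)$ is close to $e$ and
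$$\sum\lambda_i(g_i(\zeta)-1)^2=O(\|g(\zeta)-e\|^3).$$
If $g(\zeta)$ is real, the left side has modulus at least a constant multiple of $\|g(\zeta)-e\|^2$. The same is true if the components of $g(\zeta)$ have modulus one, since then $(g_i-1)^2=-g_i|g_i-1|^2$. So on a small open neighborhood $\mathcal N$ of $Z_0$, either case forces $g(\zeta)=e$, and hence $\zeta\in Z_0$.

Being a witness is an open condition on $\zeta$. By Lemma 6, finitely many witnesses serve the compact set $Z\setminus\mathcal N$. By Lemma 8, there is a symmetric set $S_2$ that satisfies (A) and contains these witnesses, $S_1$, and the given set. For every $\zeta\notin Z_0$ there are now $x_\zeta,x'_\zeta\in S_2$ such that
$$\partial x_\zeta(\zeta)\in\mathbb C\setminus[0,\infty)\quad\text{and}\quad\partial x'_\zeta(\zeta)\in\{z\in\mathbb C:|z|\ne1\}. \tag{6}$$

Let $\Lambda$ be the group generated by $S_2$, and let $\Pi$ be the finite set of poles of the functions $\partial x$, $x\in S_2$. For $\zeta\in\Pi$, the pole order $v_\zeta(x)=-\mathrm{ord}_\zeta\,\partial x$ is a nonzero homomorphism $\Lambda\to\mathbb Z$. Regard $\Lambda$ modulo torsion as a full lattice in a Euclidean space. Then $v_\zeta$ is a positive multiple of the inner product with a unit vector $\mathbf n_\zeta$. By (6), $v_\zeta(x_\zeta)=0$.

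Let $M$ be large. For each vector $\mathbf n\in\{\pm\mathbf n_\zeta:\zeta\in\Pi\}$, choose $a(\mathbf n)\in\Lambda$ within a fixed distance of $M\mathbf n$, with $a(-\mathbf n)=a(\mathbf n)^{-1}$. Define
$$S=\{xx':x,x'\in S_2\}\cup\{a(\mathbf n_\zeta)^{\pm1},\ (a(\mathbf n_\zeta)x_\zeta)^{\pm1}:\zeta\in\Pi\}.$$
Each element of the second set is some $a(\mathbf n)$ times a bounded element orthogonal to $\mathbf n$. Distinct unit vectors have inner product less than one. So for large $M$, the maximum of $v_\zeta$ over $S$ is positive and is attained at both $a(\mathbf n_\zeta)$ and $a(\mathbf n_\zeta)x_\zeta$.

We check (A) for $S$. Note that $R(S)=R(S_2)$, and put $u_x=\partial x-1$. Since $u_{xx'}\equiv u_x+u_{x'}$ modulo $\mathfrak m^2$, the element $-\sum_{x\in S}u_x^2$ is congruent modulo $\mathfrak m^3$ to a rational quadratic form in the $u_x$ with $x\in S_2$. Rewrite each cross term, according to its sign, by means of
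$$\pm2u_xu_{x'}\equiv u_{x(x')^{\pm1}}^2-u_x^2-u_{x'}^2\pmod{\mathfrak m^3}.$$
This gives a relation $\sum_{x\in S}\mu_xu_x^2\in\mathfrak m^3$ with $\mu_x\ge1$ for $x\notin S_2$. Adding a large multiple of relation (A) for $S_2$ makes all the coefficients positive.

We check (B) for $S$. The functions $\partial x$, $x\in S$, define a holomorphic map $\Phi$ from $Z$ to projective space. Its image is Zariski closed and defined over $\mathbb Q$, so it equals $V$. There are three cases.

- If $\zeta\in Z_0$, then $\Phi(\zeta)=e$.
- If $\zeta\notin Z_0\cup\Pi$, then the coordinates of $\Phi(\zeta)$ include $1$ and the two numbers in (6).
- If $\zeta\in\Pi$, then the coordinate indexed by $1$ is zero, and two nonzero coordinates have the ratio $\partial x_\zeta(\zeta)$.

In the last two cases, no representative of $\Phi(\zeta)$ is nonnegative or has all components of modulus one. ■

**Theorem 3** *Any finite collection of positive, totally real functions with integer orders appears among the components of a positive balanced vector in $\mathcal H^n$, for some $n$.*

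**Proof:** By Lemma 1, we may choose $E$ to contain the functions. Lemma 9 and Theorem 2 give $x_1,\dots,x_n\in\mathcal U$ with $\sum\partial x_j=n$, where $\partial\theta$ is a summand for each given function $\theta$. After repeating the relation if necessary, we may choose the $x_j$ so that each $\theta$ is one of them. Since $E\subset\mathcal H$ and $\partial(-x)=\partial x$, we may take every $x_j$ to be positive. The relation is (2) for the automorphisms that are nontrivial on $E$, and (2) is obvious for the others. ■

## 5 The Components of the Asymptotic Center Solution

Subsection 5.1 turns balanced vectors into linear programs. Subsection 5.2 shows that these programs may have to be large, and that the primal characterization fails with real coefficients.

### 5.1 The Characterization

**Theorem 4** *Let $\theta$ be a real function defined for large $t$.*

1. *The function $\theta$ is a component of $x^*$ for some rational program if, and only if, either $\theta=0$ or $\theta$ is a positive, totally real element of $\mathcal H$ with integer orders. The same holds for $s^*$.*
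2. *The function $\theta$ is a component of $y^*$ for some rational program if, and only if, it is a totally real element of $\mathcal H$.*
3. *Any finite collection of the nonzero functions in part 1 appears in $x^*$ for a single rational program with $A(t)=A_0+tA_1$, constant $b$, and $c=0$.*

**Proof:** Necessity is Theorem 1. The zero function occurs in both $x^*$ and $s^*$ for $\min\{x_1:x_1+x_2=1,\ x\ge0\}$.

Take finitely many nonzero functions as in part 1. By Theorem 3 and Lemma 2, they are components of a positive $x$ that is the analytic center of a polytope $Q=\{z\ge0:Az=b\}$ with data in $K$. Clear denominators, so that $A=\sum_{j=0}^Dt^jA^{(j)}$ and $b=\sum_{j=0}^Dt^jb^{(j)}$. Consider nonnegative vectors $z^{(j)}$ and nonnegative scalars $\tau_j$ subject to
$$\tau_0=1,\qquad \tau_{j+1}=t\tau_j,\qquad z^{(j+1)}=tz^{(j)}\quad(0\le j<D),$$
$$\sum_{j=0}^D\left(A^{(j)}z^{(j)}-b^{(j)}\tau_j\right)=0.$$
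For large $t$ this polytope is a copy of $Q$, and the sum of the logarithms of its variables is $(D+1)\sum_i\ln z^{(0)}_i$ plus a function of $t$ alone. So its center has $z^{(0)}=x$. With $c=0$, every feasible point is optimal, and $x^*$ is this center. The Lagrange conditions show that $1/x^*$ is a positive dual slack, so Assumption 1 holds. This proves part 3 and the statement about $x^*$.

For the dual statements, replace $Q$ by its product with the segment $z'+z''=2$, $z',z''\ge0$. The new center is $\tilde x=(x,1,1)$. Parametrize the affine hull as $\tilde c-\tilde A^Ty$, where $\tilde c$ and $\tilde A$ are over $K$ and $\tilde A$ has full row rank. The program with data $(\tilde A,0,\tilde c)$ has the positive primal solution $1/\tilde x$ and the positive dual slack $\tilde x$. Every dual feasible point is optimal, so $s^*=\tilde x$. This completes part 1.

Finally, let $\theta$ be totally real, and choose $E$ to contain it. For suitable $k\ge0$ and $a\in\mathbb Q$ we have $h^k\theta+a\in\mathcal O^\times$. Apply the construction above with $x_1=|h^k\theta+a|$. Then $\theta=fx_1+f'$ for some $f,f'\in K$. The affine function $fz_1+f'+(z'-1)$ is nonconstant on the affine hull, so we may choose the parametrization to make it the coordinate $y_1$. Its value at $\tilde x$ is $\theta$, and hence $y_1^*=\theta$. ■

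Krakowski [11] proved that if a monic polynomial over $K$ splits in every real closed field containing $K$, then some power of it is the characteristic polynomial of a symmetric matrix over $K$ (see also [8]). This gives a second description of the dual components.

**Corollary 1** *The components of $y^*$, over all rational programs, are exactly the eigenvalues of symmetric matrices with entries in $\mathbb Q(t)$.*

**Proof:** Such eigenvalues are totally real. Conversely, Tarski's transfer principle shows that the minimal polynomial of a totally real element splits in every real closed field containing $K$. Now apply Krakowski's theorem and Theorem 4. ■

**Corollary 2** *Let $H_0$ and $H_1$ be symmetric matrices over $\mathbb Q$, with $H_1$ positive definite. There is a rational program with $A(t)$ affine in $t$, constant $b$, and $c=0$, such that for large $t$ every eigenvalue of $H_0+tH_1$ is a component of $x^*(t)$.*

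**Proof:** The eigenvalues are totally real and eventually positive. The characteristic polynomial is monic with coefficients in $\mathbb Q[t]$, so the eigenvalues have order zero at each $t_0\in\mathbb C$ with $\det(H_0+t_0H_1)\ne0$. The roots of this determinant are real. At these roots and at infinity, the orders are integers by Lemma 1. Part 3 of Theorem 4 applies. ■

### 5.2 The Role of the Coefficients

Consider the functions $\theta_a=a+\sqrt{t^2+3}$. They branch only at $t=\pm\sqrt{-3}$, where their value is $a$. By Theorem 4, for rational $a$ the function $\theta_a$ is a primal component of a rational program exactly when $a\ne0$. The size of the program depends on the arithmetic of $a$.

**Theorem 5** *Suppose that $\theta_a$ is a component of $x^*$ for a program with $n$ primal variables and data in $\mathbb R(t)$ that is strictly primal and dual feasible for large $t$. Then $a$ is algebraic. If $a$ is a prime $p\ge5$, then $n\ge p$.*

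**Proof:** As in the proof of Theorem 1, $x^*_B$ is algebraic over $\mathbb R(t)$ and satisfies a system (1) over this field.

If $a=p$, start with the $p$-adic valuation of $\mathbb Q$. If $a$ is transcendental, start with the $a$-adic valuation of $\mathbb Q(a)$, whose residue characteristic is zero. Taking the Gauss extension to a transcendence basis and then an algebraic extension gives a valuation $v:\mathbb C^\times\to\mathbb Q$. In both cases $v(a)=1$ and $v(2\sqrt{-3})=0$. Extend $v$ to $\mathbb C(t)$ by
$$v\Big(\sum_j\alpha_j(t-\sqrt{-3})^j\Big)=\min_j\big(v(\alpha_j)+j\sqrt2\big),$$
and then to an algebraic closure.

The values on $\mathbb R(t)^\times$ lie in $\mathbb Q+\mathbb Z\sqrt2$. However, $v(t^2+3)=\sqrt2$, so
$$v(\theta_a)=\min\{1,\sqrt2/2\}=\sqrt2/2\notin\mathbb Q+\mathbb Z\sqrt2 .$$
Lemma 3 gives $n\ge p$ in the first case and a contradiction in the second. ■

Over $\mathbb R(t)$, the function $\pi+\sqrt{t^2+3}$ is positive and totally real and has integer orders. So the primal characterization in Theorem 4 becomes false if $\mathbb Q$ is replaced by $\mathbb R$.

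## 6 Conclusions and Directions for Further Research

For strictly feasible programs with data in $\mathbb Q(t)$, we have determined all functions that occur in an asymptotic center solution. Total reality is the only restriction on the free dual variables. The nonnegative variables obey one more restriction besides their sign, and it concerns only nonreal values of time. Several questions remain.

- Is there an explicit upper bound on the size of the program? By Theorem 5, it must depend on the coefficients of the minimal polynomial and not only on its degrees.
- With data in $\mathbb R(t)$, is every totally real function still a component of $y^*$? Theorem 5 restricts only the nonnegative variables.
- Which functions occur if $A$ is constant and only $b$ and $c$ depend on time?
- Which functions occur as process levels in the dynamic economies of [9]? Their matrices have a sign pattern that our construction does not respect.
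- Does Theorem 4 have an analogue for several parameters? Theorem 2 holds in any dimension, but Section 4 uses the finiteness of the ramification set of a curve.
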